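# Exact Capacity of Sparsely Encoded Associative Memory with Activity Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We consider a Hebbian network of $n$ neurons which stores independent random patterns having exactly $k$ active components, and which fires the $k$ most strongly stimulated neurons. Assuming only $k\to\infty$ and $k\le n/(\log n)^{10}$, we determine asymptotically how many patterns can be exact equilibria simultaneously. One formula, proved together with its converse, covers the whole range. For polynomial activity it exceeds the estimates of Amari (1989) by factors between 1 and 5/2. For logarithmic activity it shows that his estimate can also be too large. The mechanism of failure changes at $k=\sqrt{2n}$. We also treat the covariance rule for $(\log n)^{10}\le k\le n/2$ and at most $n^2$ patterns, and we obtain limit laws inside the critical window for activities that include $k\sim cn^{1-e}$, $0<e<1$, $e\ne1/2$.*

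**Keywords**—Associative memory, Sparse encoding, Activity control, Memory capacity, Information capacity, Extreme values.

## 1. INTRODUCTION

A correlation memory with dense $\pm1$ patterns keeps all of them as exact equilibria up to about $n/(4\log n)$ patterns (McEliece, Posner, Rodemich, & Venkatesh, 1987). Far more patterns can be stored when few neurons are active (Willshaw, Buneman, & Longuet-Higgins, 1969; Palm, 1980). Amari (1989) studied Hebbian weights combined with a mechanism that holds the number $k$ of firing neurons fixed. His Theorem 1 gives the capacities in the middle column below, where $k\sim cn^{1-e}$ in the first three rows. His outline of proof takes the crosstalk to be normal, places the threshold midway between the two mean stimuli, and multiplies the probabilities of correct responses.

The present paper determines the true capacity of this model. Special cases of our formula appear in the last column.

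| Activity | Amari (1989) | Capacity proved here |
|---|---|---|
| $0<e<1/2$ | $\dfrac{n^{3e}}{8c^3(1+3e)\log n}$ | $\dfrac{n^{3e}}{8c^3\log n}$ |
| $e=1/2$ | not treated | $\dfrac{n^{3/2}}{12c\,G(c^2)\log n}$ |
| $1/2<e<1$ | $\dfrac{n^{1+e}}{8c(2+e)\log n}$ | $\dfrac{n^{1+e}}{12c\log n}$ |
| $k\sim c\log n$ | $\dfrac{n^2}{24c(\log n)^2}$ | $\dfrac{n^2}{2c^2(\log n)^2\sinh t}$ |
| $1\ll k\ll\log n$ | not treated | $\dfrac{n^{2-3/k}}{\exp(1)\,k^2}$ |

Here $t-\tanh(t/2)=3/c$, and $G$ is given in (3.2). Above these values, with probability tending to one, some pattern cannot be made an equilibrium by any threshold common to the neurons, even a threshold chosen for that pattern.

The closest rigorous work we know concerns one prescribed pattern, a constant threshold, and independent components of mean $(\log n)/n$. For $\alpha n^2/(\log n)^2$ patterns, Gripon, Heusel, Löwe, and Vermet (2016) proved stability when $\alpha<\exp(-2)$ and instability when $\alpha>-\log(1-\exp(-1))$. They also found a sharp constant for clipped weights. Löwe and Vermet (2026) gave lower bounds for higher-order interactions, and state explicitly that they do not treat simultaneous stability. Gardner (1988) and Tsodyks and Feigel'man (1988) answer different questions by methods of statistical physics: the former optimizes the weights, and the latter allow errors in recall.

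Several ideas used below have earlier sources. Amari's variance calculation already exhibits two kinds of noise. The effect of unequal usage of neurons was studied by Dayan and Willshaw (1991) and Graham and Willshaw (1995). Barnfield, Kim, Nichani, Lee, and Lu (2026) applied a union bound over pairwise margins to a correlation memory with Gaussian keys and targets. The saturation behind the transition at $k=\sqrt{2n}$ is familiar from the generalized random energy model (Derrida, 1985). Apart from textbook facts, our proofs rely on Hoeffding's (1963) inequality and on a theorem of Zaitsev (1987), stated in Appendix B.

## 2. ASSOCIATIVE MEMORY WITH ACTIVITY CONTROL

Let $S_1,\dots,S_m$ be independent, uniformly chosen $k$-subsets of the $n$ neurons, with indicator vectors $\mathbf s^1,\dots,\mathbf s^m$. Put $a=k/n$. The Hebb rule and the covariance rule are, respectively,

$$w_{ij}=\sum_{\mu}s_i^\mu s_j^\mu,\qquad w_{ij}=\sum_\mu(s_i^\mu-a)(s_j^\mu-a)\qquad(i\ne j),$$

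with $w_{ii}=0$. We omit the usual factor $1/n$. In state $\mathbf s^\mu$, neuron $x$ receives the stimulus $u_x^\mu=\sum_{l\in S_\mu}w_{xl}$. Activity control fires the $k$ neurons with the largest stimuli. We call $\mathbf s^\mu$ an *equilibrium* when

$$\min_{i\in S_\mu}u_i^\mu>\max_{j\notin S_\mu}u_j^\mu. \tag{2.1}$$

This holds exactly when some common threshold reproduces the pattern. Let $P_n(m)$ be the probability that all $m$ patterns are equilibria.

A *triple* is $\tau=(\mu,i,j)$ with $i\in S_\mu$ and $j\notin S_\mu$. It *fails* if $u_j^\mu\ge u_i^\mu$. Thus $P_n(m)$ is the probability that none of the $mk(n-k)$ triples fails.

## 3. PARAMETERS OF SPARSE ENCODING

Logarithms are natural, and $k$ depends on $n$. We write

$$L=\log n,\qquad \rho=k^2/n,\qquad p=\frac{k(k-1)}{n(n-1)}.$$

Thus $\rho$ is the mean overlap of two patterns, and $p$ is the probability that a pattern contains two given neurons. Let $t>0$ be the solution of

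$$\varphi(t):=t-\tanh(t/2)=3L/k. \tag{3.1}$$

Since $1/2\le\varphi'\le1$, it is unique and $3L\le kt\le6L$. Finally, put

$$G(\rho)=\begin{cases}1+\rho,&\rho\le2,\\[2pt] \tfrac13(1+\sqrt{2\rho})^2,&\rho\ge2.\end{cases} \tag{3.2}$$

## 4. MEMORY CAPACITY AND INFORMATION CAPACITY

**Theorem 1.** *Use the Hebb rule, and assume $k\to\infty$ and $k\le n/L^{10}$. Put*

$$C_n=\frac{n^2}{2k^2\,G(\rho)\sinh t}. \tag{4.1}$$

*For every fixed $\varepsilon\in(0,1)$,*

$$\min_{m\le(1-\varepsilon)C_n}P_n(m)\to1,\qquad \sup_{m\ge(1+\varepsilon)C_n}P_n(m)\to0. \tag{4.2}$$

When $k/L\to\infty$ we have $t\sim6L/k$, so that

$$C_n\sim\frac{n^2}{12kL\,G(\rho)}. \tag{4.3}$$

When $k/L\to0$ we have $t=3L/k+1+o(1)$. These relations give the table in section 1.

The capacity exceeds Amari's value by the factor $1+3e$ for $e<1/2$, and by $2(2+e)/3$ for $1/2<e<1$. For $k\sim cL$ the ratio tends to $4\varphi(t)/\sinh t$, where $\varphi(t)=3/c$. This approaches 2 as $c\to\infty$, but is only about 0.46 at $c=1$. The normal approximation is therefore not valid at logarithmic activity.

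Following Amari, define the information capacity as $C_I=C_n\log\binom nk$. Substituting $\log\binom nk=k\log(n/k)+O(k)$ gives the next result.

**Theorem 2.** *For the Hebb rule with $k\sim cn^{1-e}$,*

$$C_I\sim\begin{cases}e\,n^{1+2e}/(8c^2),&0<e<1/2,\\ n^2/(24\,G(c^2)),&e=1/2,\\ e\,n^2/12,&1/2<e<1.\end{cases}$$

*For $k\sim cL$ we have $C_I\sim n^2\varphi(t)/(6\sinh t)$, where $\varphi(t)=3/c$.*

The covariance rule removes the loss caused by $G$.

**Theorem 3.** *Use the covariance rule, and assume $L^{10}\le k\le n/2$. Then (4.2) holds with $C_n$ replaced by*

$$C_n'=\frac{n}{12\,a(1-a)L},$$

*and with the supremum restricted to $m\le n^2$.*

In particular, balanced patterns under activity control have capacity $n/(3\log n)$ in this sense.

## 5. THE CRITICAL WINDOW

In the following cases we can also describe how $P_n(m)$ passes from 1 to 0. Let $z$ be a real constant.

**Theorem 4.** *(i) Use the Hebb rule with $k\ge L^{10}$ and $\rho\to\rho_0\in[0,2)$. If $m=n^2/(k(1+\rho)T)$, where $T=12L-6\log L+z+o(1)$, then*

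$$P_n(m)\to\exp\left\{-\frac{\exp\bigl(\frac1{2+2\rho_0}-\frac z4\bigr)}{24\sqrt{3\pi}\,(1+\rho_0)}\right\}.$$

*(ii) Use the Hebb rule with $k\le n/L^{10}$ and $\rho/L^2\to\infty$. If $m=1/(a^3T)$, where $T=8L-4\log L+z+o(1)$, then*

$$P_n(m)\to\int_0^\infty\exp\left\{-r-\frac{\exp(-z/4)}{4\pi r}\right\}dr.$$

*(iii) Use the covariance rule with $L^{10}\le k\le n/2$. If $m=n/(a(1-a)T)$, where $T=12L-6\log L+z+o(1)$, then*

$$P_n(m)\to\exp\left\{-\frac{\exp(-z/4)}{24\sqrt{3\pi}}\right\}.$$

In (i) and (iii), the failures are isolated accidents with a Poisson count. In (ii), failure is decided by two neurons, the most used and the least used. We do not determine the window for the remaining activities, and we make no claim about basins of attraction.

## 6. PROOFS

By passing to subsequences, we may assume that either $k\ge L^{10}$ for all $n$ (sections 6.1–6.3) or $k<L^{10}$ for all $n$ (sections 6.4 and 6.5). The symbol $c_0$ denotes positive constants, which may depend on $\varepsilon$. A probability is *negligible* if it is smaller than every fixed power of $1/n$. We abbreviate "with probability tending to one" to w.h.p., and write $Q$ for the standard normal upper tail.

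### 6.1. Two sources of crosstalk

Let $k\ge L^{10}$. Write $C$ for $C_n$ or $C_n'$, according to the rule. For the covariance rule, assume $m\le n^2$. Put

$$M=\max(m,C/2),\qquad \sigma^2=Mka^2(1-a)^3.$$

By (4.3), or by the definition of $C_n'$,

$$\sigma^2\ge c_0\min(k^2,n)/L\ge c_0kL^9,\qquad Ma\ge\sigma^2/k\ge c_0L^9. \tag{6.1}$$

Let $\eta_x^\nu=s_x^\nu-a$ and $D_x=\sum_\nu\eta_x^\nu$. Define $\mathbf v^{\mu x}$ by

$$v_x^{\mu x}=0,\qquad v_l^{\mu x}=s_l^\mu-\frac{k-s_x^\mu}{n-1}\quad(l\ne x).$$

Its components sum to zero. The two noise variables are

$$\xi_x=\frac{D_x}{\sqrt{Ma(1-a)}},\qquad \zeta_{\mu x}=\frac1\sigma\sum_{\nu\ne\mu}\eta_x^\nu\,(\mathbf v^{\mu x}\cdot\mathbf s^\nu).$$

The first measures the usage of neuron $x$ and is shared by all patterns. The second is specific to pattern $\mu$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *There are random numbers $\bar u^\mu$, not depending on $x$, such that*

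$$u_x^\mu=\bar u^\mu+\Delta s_x^\mu+\sigma(\zeta_{\mu x}+\gamma\xi_x)+O(1+a|D_x|).$$

*For the Hebb rule, $\Delta=k(1-a)-mp$ and $\gamma=\sqrt\rho/(1-a)$. For the covariance rule, $\Delta=k(1-a)$ and $\gamma=0$, and there is a further error $O(ma/n)$.*

Call two patterns *regular* if their overlap differs from $ka$ by at most $L\sqrt k$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2\exp(-2L^2)$. Write $A^\delta$ for the $\delta$-neighborhood of a set $A$.

**Lemma 2.** *Let $\mathbf Z$ consist of a bounded number of distinct variables $\xi_x$ and $\zeta_{\mu x}$. Condition on the patterns $\mu$ that occur as indices, and suppose they are pairwise regular. Let $\mathbf g$ be centered normal with covariance $(m/M)I$. Then for all Borel sets $A$,*

$$\Pr(\mathbf Z\in A)\le\Pr(\mathbf g\in A^{1/L})+\epsilon_n,\qquad \Pr(\mathbf g\in A)\le\Pr(\mathbf Z\in A^{1/L})+\epsilon_n,$$

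*where $\epsilon_n$ is negligible, uniformly in $m$, $A$ and the conditioning.*

For a triple $\tau$ and $0\le\theta\le1$, define

$$U_\tau=\frac{\xi_j-\xi_i}{\sqrt2},\qquad V_\tau=\frac{\zeta_{\mu j}-\zeta_{\mu i}}{\sqrt2},\qquad H_\tau(\theta)=\sqrt\theta\,U_\tau+\sqrt{1-\theta}\,V_\tau.$$

Lemma 2 and a union bound show that w.h.p.

$$\max_x|\xi_x|\le\sqrt{2L}+1,\qquad \max_{\mu\le\min(m,n^2),\;x}|\zeta_{\mu x}|\le3\sqrt L. \tag{6.2}$$

Hence, by Lemma 1 and (6.1), w.h.p. every triple satisfies

$$\frac{u_j^\mu-u_i^\mu}{\sqrt2\,\sigma}=V_\tau+\gamma U_\tau-b_m+O(1/L),\qquad b_m=\frac{\Delta}{\sqrt2\,\sigma}. \tag{6.3}$$

Substitution of $\Delta$ and $\sigma$ gives

$$b_m\le(1+o(1))\sqrt{6L\,G(\gamma^2)\,C/M}. \tag{6.4}$$

Asymptotic equality holds when $m\le C$, because for the Hebb rule we then have $mp=O(k/L)$.

### 6.2. Extreme values of the crosstalk

We have $H_\tau(\theta)=\mathbf f\cdot\mathbf Z_\tau$, where

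$$\mathbf Z_\tau=(\xi_j,\xi_i,\zeta_{\mu j},\zeta_{\mu i}),\qquad \mathbf f=\tfrac1{\sqrt2}\bigl(\sqrt\theta,-\sqrt\theta,\sqrt{1-\theta},-\sqrt{1-\theta}\bigr).$$

**Lemma 3.** *Let $m\ge m_0\ge C/2$ and $N=m_0k(n-k)=n^{3+o(1)}$. Suppose $\limsup\theta<2/3$ and $NQ(b)\to\Lambda\in(0,\infty)$. Then the number of triples with $\mu\le m_0$ and $H_\tau(\theta)\ge b$ converges in law to a Poisson variable of mean $\Lambda$. W.h.p. all these triples satisfy $|\mathbf Z_\tau-b\mathbf f|\le L^{1/4}$.*

*Proof.* Here $M=m$ and $b^2\sim6L$. For a standard normal vector $\mathbf g$, the event

$$\mathbf f\cdot\mathbf g\ge b,\qquad|\mathbf g-b\mathbf f|\le L^{1/4}$$

has probability $(1+o(1))Q(b)$. This remains true if either boundary is moved by $O(1/L)$. Lemma 2 and a union bound give the last assertion. It therefore suffices to study the number $X$ of triples for which $\mathbf Z_\tau$ satisfies both inequalities.

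We compute the $r$th factorial moment of $X$. It is a sum of polynomially many terms, so irregular patterns and the errors $\epsilon_n$ contribute $o(1)$. By Lemma 2, the tuples involving $r$ distinct patterns and $2r$ distinct neurons contribute $(1+o(1))(NQ(b))^r$.

Now fix any other scheme of coincidences among the indices. Suppose it has $n_1$ distinct neurons, $m_1$ distinct patterns, and $J$ distinct variables $\zeta_{\mu x}$. Then $J\ge n_1$ and $J\ge2m_1$. At least one inequality is strict, since $J=2m_1$ allows only one triple per pattern, and $J=n_1$ then makes all neurons distinct.

There are at most $n^{n_1}m_0^{m_1}$ choices of indices. Each pattern must contain a prescribed neuron, which has probability $a$, and $m_0a=n^{1+o(1)}$. Each $\xi$ involved must have modulus at least $b\sqrt{\theta/2}-L^{1/4}$, and each $\zeta$ at least $b\sqrt{(1-\theta)/2}-L^{1/4}$. By Lemma 2, the scheme contributes at most $n^{\omega+o(1)}$, where

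$$\omega=n_1+m_1-\tfrac32\theta n_1-\tfrac32(1-\theta)J=-\bigl(1-\tfrac32\theta\bigr)(J-n_1)-\tfrac12(J-2m_1).$$

This is negative and bounded away from zero. Thus the factorial moments tend to $\Lambda^r$. ∎

**Lemma 4.** *Let $m\ge m_0\ge C/2$ with $m_0\le n^2$, and let $Q(\beta)=1/n$. Then*

$$\sqrt{2L}\,\bigl(\max_x\xi_x-\min_x\xi_x-2\beta\bigr)$$

*converges in law to the sum of two independent standard Gumbel variables. Moreover, w.h.p.*

$$\max_{\tau:\,\mu\le m_0}(V_\tau+\gamma U_\tau)=\frac{\gamma}{\sqrt2}\bigl(\max_x\xi_x-\min_x\xi_x\bigr)+O(\sqrt L). \tag{6.5}$$

*Proof.* Count the neurons with $\xi_x>\beta+z_1/\sqrt{2L}$, and those with $\xi_x<-\beta-z_2/\sqrt{2L}$. By Lemma 2, the joint factorial moments converge to those of independent Poisson variables with means $\exp(-z_1)$ and $\exp(-z_2)$. This proves the first claim.

A given pair $i\ne j$ forms no triple with $\mu\le m_0$ with probability at most $\exp(-m_0a(1-a))$. This is negligible, since (6.1) applies also with $M=C/2$. So w.h.p. the two extreme neurons form such a triple, and (6.5) follows from (6.2). ∎

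### 6.3. The case $k\ge L^{10}$

*Below capacity.* Let $m\le(1-\varepsilon)C$. There are at most $n^3$ triples. For any deterministic $\theta$, Lemma 2 therefore gives $\max_\tau H_\tau(\theta)\le\sqrt{6L}+1$ w.h.p.

If $\gamma^2\le2$, take $\theta=\gamma^2/(1+\gamma^2)$, so that $V_\tau+\gamma U_\tau=\sqrt{1+\gamma^2}\,H_\tau(\theta)$. If $\gamma^2>2$, write

$$V_\tau+\gamma U_\tau=\sqrt3\,H_\tau(2/3)+(\gamma-\sqrt2)U_\tau,$$

and use $U_\tau\le2\sqrt L+\sqrt2$ from (6.2). In both cases, w.h.p.

$$\max_\tau(V_\tau+\gamma U_\tau)\le(1+o(1))\sqrt{6L\,G(\gamma^2)}.$$

Since $C/M$ exceeds 1 by a fixed amount, (6.3) and equality in (6.4) show that no triple fails.

*Above capacity.* Let $m\ge(1+\varepsilon)C$ and $m_0=\lceil C\rceil$. Along a subsequence, $\gamma$ has a limit in $[0,\infty]$.

If the limit is infinite, Lemma 4 gives w.h.p. a triple with

$$V_\tau+\gamma U_\tau=(2+o(1))\gamma\sqrt L\sim\sqrt{6L\,G(\gamma^2)}.$$

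It fails by (6.3) and (6.4).

If the limit is finite, then $m_0k(n-k)=n^{3+o(1)}$. Fix $\theta<2/3$ and $\Lambda$. By Lemma 3, with probability $1-\exp(-\Lambda)-o(1)$ some triple has

$$V_\tau+\gamma U_\tau=(1+o(1))\sqrt{6L}\,\bigl(\sqrt{1-\theta}+\gamma\sqrt\theta\bigr).$$

Elementary maximization gives

$$\sup_{0\le\theta<2/3}\bigl(\sqrt{1-\theta}+\gamma\sqrt\theta\bigr)^2=G(\gamma^2).$$

For a suitable $\theta$, this triple therefore fails. Now let $\Lambda\to\infty$. This proves Theorem 3, and Theorem 1 for $k\ge L^{10}$.

*Proof of Theorem 4.* Take $m_0=m$. For (i) and (iii), put $\theta=\gamma^2/(1+\gamma^2)$ and $b=b_m/\sqrt{1+\gamma^2}$. By (6.3) and Lemma 3, $P_n(m)\to\exp(-\lim NQ(b))$, because a shift of $O(1/L)$ in $b$ does not affect this limit.

In (i), we have $aL\to0$ and $mp/k\sim1/((1+\rho)T)$. Hence

$$b^2=\frac T2-\frac1{1+\rho}+o(1),\qquad N\sim\frac{n^3}{(1+\rho)T}.$$

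In (iii), $b^2=T/2$ and $N=n^3/T$. Both formulas follow from $Q(b)\sim\exp(-b^2/2)/(\sqrt{2\pi}\,b)$.

In (ii), $\gamma/L\to\infty$ and $\Delta/(\sigma\gamma)=\sqrt T+o(L^{-1/2})$. By (6.3) and (6.5), outside an event of vanishing probability, the condition that no triple fails takes the form

$$\max_x\xi_x-\min_x\xi_x<\sqrt T+o(L^{-1/2}).$$

Since $\beta^2=2L-\log(4\pi L)+o(1)$, we have

$$\sqrt{2L}\,(\sqrt T-2\beta)\to z/4+\log4\pi.$$

Apply Lemma 4, and write each Gumbel variable as minus the logarithm of a unit exponential variable. This gives the stated integral. ∎

### 6.4. The case $k<L^{10}$: stability below capacity

Only the Hebb rule remains. Put

$$\lambda=mp,\qquad\lambda_*=\frac1{2\sinh t},\qquad \ell=\min(k,L),\qquad K=k-1.$$

Then $\ell\to\infty$, $\log k=o(\ell)$, and $C_np\sim\lambda_*$. From $3L\le kt\le6L$ we obtain $\exp t=n^{o(1)}$, $\lambda_*=n^{o(1)}$ and $\lambda_*\le k/(6L)$.

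For a triple $\tau$, let $B_\tau=S_\mu\cup\{j\}$. We have

$$u_j^\mu-u_i^\mu=-K+\sum_{\nu\ne\mu}X_\nu,\qquad X_\nu=(s_j^\nu-s_i^\nu)\,\bigl|S_\nu\cap(S_\mu\setminus\{i\})\bigr|+s_i^\nu s_j^\nu. \tag{6.6}$$

Condition on $S_\mu$. The variable $X_\nu$ vanishes unless $S_\nu$ meets $B_\tau$ in at least two points. Among the two-point intersections, $k$ give $+1$, $K$ give $-1$, and the others give 0. Each has probability $p(1-O(ka))$. An intersection of size $r\ge3$ has probability at most $((k+1)a)^r$, and then $|X_\nu|\le r$. Consequently,

$$E\exp(tX_\nu)=1+p\,[\,2k(\cosh t-1)+1-\exp(-t)\,]+O(n^{-3+o(1)}).$$

Let $m\le(1-\varepsilon)C_n$. Then $\lambda\le\lambda_*$ for large $n$, and $m\le n^{2+o(1)}$. We have $2\lambda_*(\cosh t-1)=\tanh(t/2)$ and $\lambda_*t\le1/2$. Markov's inequality therefore bounds the failure probability of $\tau$ by

$$O\bigl(\exp\{t-k\varphi(t)\}\bigr)=O(n^{-3}\exp t).$$

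There are $O(\lambda_*n^3/k)$ triples, and $\lambda_*\exp t\le1+\lambda_*$. Thus $1-P_n(m)=O((1+\lambda_*)/k)=O(1/\ell)\to0$.

### 6.5. The case $k<L^{10}$: failure above capacity

A *star* is a set of pairs of neurons sharing one common neuron. Write $\mathrm{Po}_\lambda$ for the Poisson probabilities. The following lemma is proved in Appendix C.

**Lemma 5.** *Let $k<L^{10}$ and $\lambda=mp=n^{o(1)}$. Let $F$ be a union of at most four stars on at most $2k+2$ neurons. For $\alpha\in F$, let $Y_\alpha$ be the number of patterns containing $\alpha$, among $m-1$ or $m-2$ independent patterns. Uniformly for integers $0\le y_\alpha\le k$,*

$$\Pr(Y_\alpha=y_\alpha\text{ for all }\alpha)=(1+o(1))\prod_\alpha\mathrm{Po}_\lambda(y_\alpha).$$

We first take $m=\lceil(1+\varepsilon)C_n\rceil$, and afterwards pass to larger $m$.

*An event that forces failure.* Define $t_1<t$ by $2\lambda\sinh t_1=1$. Then

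$$\log(\lambda/\lambda_*)\le(t-t_1)\coth t_1,\qquad\tanh t_1\ge\tfrac13\tanh t,\qquad k\tanh t\ge c_0\ell.$$

Since $\lambda/\lambda_*\to1+\varepsilon$ and $\varphi'\ge1/2$, it follows that

$$k\varphi(t_1)\le3L-c_0\ell. \tag{6.7}$$

Put $h_\pm=\lfloor K\lambda\exp(\pm t_1)\rfloor$, so that $h_+-h_-=K$. Put $\bar y=k/\sqrt\ell$.

For a triple $\tau$, consider the two stars that join $j$ and $i$ to $S_\mu\setminus\{i\}$. For each of their pairs, count the patterns other than $\mu$ containing it. Let $\mathcal E_\tau$ be the event that all these counts are at most $\bar y$, and that they sum to $h_+$ on the star of $j$ and to $h_-$ on the star of $i$. On this event,

$$u_j^\mu\ge h_+=K+h_-=u_i^\mu,$$

so $\tau$ fails. Let $X$ be the number of triples for which $\mathcal E_\tau$ occurs, and let $N=mk(n-k)$.

*First moment.* Let $q_\pm$ be the probabilities of the conditions on the two stars when the counts are independent $\mathrm{Po}_\lambda$ variables. Define

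$$\pi_\pm=\exp\{K\lambda(\exp(\pm t_1)-1)\mp t_1h_\pm\}.$$

Then $\mathrm{Po}_{K\lambda}(h_\pm)=\pi_\pm\,\mathrm{Po}_{K\lambda\exp(\pm t_1)}(h_\pm)$. The last factor is the modal probability of a Poisson law with mean at most $k^2$, so it is at least $c_0/k$.

Given the sum, each count is binomial with mean at most $1+\lambda\le2k/\ell$. It exceeds $\bar y$ with probability at most $(6/\sqrt\ell)^{\sqrt k}=o(1/k)$. Therefore

$$c_0\pi_\pm/k\le q_\pm\le\pi_\pm,\qquad \pi_+\pi_-=\exp\{-K\varphi(t_1)\}.$$

Using Lemma 5, (6.7), $N\ge c_0\lambda n^3/k$ and $\lambda\exp t_1\ge1$, we find

$$EX\sim Nq_+q_-\ge c_0k^{-3}\exp(c_0\ell).$$

In particular, $EX/k\to\infty$. Also,

$$-\log\pi_\pm=K\lambda\int_0^{t_1}r\exp(\pm r)\,dr+O(t_1).$$

The integral with the minus sign is the smaller one, and $\pi_+\pi_-\ge n^{-3}$. Hence $q_-\ge n^{-3/2-o(1)}$.

*Second moment.* Call $\tau$ and $\tau'$ *separated* if $\mu\ne\mu'$ and $B_\tau\cap B_{\tau'}=\emptyset$. By Lemma 5, separated pairs contribute at most $(1+o(1))(EX)^2$ to $EX^2$. Let $W$ be the number of the remaining ordered pairs, including $\tau=\tau'$, for which both events occur. There are four kinds.

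(a) Pairs with $\mu=\mu'$ and $j=j'$ contribute at most $kEX=o((EX)^2)$ to $EW$.

(b) Suppose $\mu=\mu'$ and $j\ne j'$. Discard the condition on the star of $i'$. The other three stars have no pair in common, so the contribution is at most

$$(1+o(1))\,knq_+EX=(1+o(1))\frac{kn}{Nq_-}(EX)^2\le n^{-1/2+o(1)}(EX)^2.$$

When $\mu\ne\mu'$, choose $(i,j)$ and $(i',j')$ uniformly among the admissible pairs. Then $B_\tau$ and $B_{\tau'}$ are independent uniform $(k+1)$-sets. For fixed $r$, they share at least $r$ points with probability at most $n^{-r+o(1)}$.

(c) Pairs sharing at least seven points contribute at most $N^2n^{-7+o(1)}=o(1)$.

(d) Suppose that between one and six points are shared. From each of the four stars, delete the pairs contained in $B_\tau\cap B_{\tau'}$. At most five pairs are deleted from each star. The remaining pairs are distinct, and their counts come from the other $m-2$ patterns only.

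If both events occur, all remaining counts are at most $\bar y$. They sum to at least $h_+-5\bar y$ on each star of type $j$, and to at most $h_-$ on each star of type $i$. By Lemma 5 and the Chernoff bound with parameter $\pm t_1$, this has probability at most

$$(1+o(1))\,(\pi_+\pi_-)^2\exp\{10t_1(\bar y+\lambda)\}\le n^{o(1)}(q_+q_-)^2,$$

because $t_1\bar y\le6L/\sqrt\ell$ and $t_1\lambda\le1/2$. These pairs contribute at most $n^{-1+o(1)}(EX)^2$.

Thus $EW=o((EX)^2)$. By Chebyshev's and Markov's inequalities, $X/EX\to1$ and $W/X^2\to0$ in probability. By Turán's theorem, a graph with $X$ vertices and $(W-X)/2$ edges has an independent set of size at least $X^2/W$. For every fixed $r$, there are therefore w.h.p. $r$ pairwise separated failing triples.

*Larger loads.* Condition on the patterns stored so far, choose $r$ such triples, and store any number of further patterns. By (6.6), the difference $u_j^\mu-u_i^\mu$ for each chosen triple changes by at least

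$$\Sigma_\tau=\sum_{\nu\text{ new}}(s_j^\nu-s_i^\nu)\,\bigl|S_\nu\cap(S_\mu\setminus\{i\})\bigr|.$$

Interchange $i$ and $j$ in all the new patterns. This preserves their joint law and reverses the sign of $\Sigma_\tau$. By separation, it leaves the other $r-1$ sums unchanged. Hence all $r$ sums are negative with probability at most $2^{-r}$.

It follows that $P_n(m)\le2^{-r}+o(1)$, uniformly in $m\ge(1+\varepsilon)C_n$. Since $r$ is arbitrary, Theorem 1 is proved. ∎

## APPENDIX A. DECOMPOSITION OF THE STIMULUS

We prove Lemma 1. Fix $S_\mu$ and $x$, and write $\mathbf v=\mathbf v^{\mu x}$ and $\kappa=k-s_x^\mu$. Let $\mathbf s$ be another pattern, with $\eta_l=s_l-a$ and $R=\mathbf s\cdot\mathbf s^\mu$. Then

$$\mathbf v\cdot\mathbf s=R-s_x^\mu s_x-\frac{\kappa(k-s_x)}{n-1}=R-ka+O(1). \tag{A.1}$$

Under the Hebb rule, $\mathbf s$ contributes to $u_x^\mu$ the amount

$$s_x(R-s_x^\mu s_x)=s_x\,\mathbf v\cdot\mathbf s+s_x\frac{\kappa(k-1)}{n-1}.$$

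Write $s_x\,\mathbf v\cdot\mathbf s=\eta_x\,\mathbf v\cdot\mathbf s+a\,\mathbf v\cdot\mathbf s$, and apply (A.1) to the last term. The contribution becomes

$$\eta_x\,\mathbf v\cdot\mathbf s+a(R-ka)+c'\eta_x+\kappa p,\qquad c'=\frac{\kappa(k-1+a)}{n-1}-as_x^\mu=ka+O(a).$$

The constant $\kappa p$ is identified by taking expectations, since the other three terms are centered. Now sum over $\nu\ne\mu$, and add the contribution $(k-1)s_x^\mu$ of pattern $\mu$ itself. The terms $a(R-ka)$ do not depend on $x$. Also $\sum_{\nu\ne\mu}\eta_x^\nu=D_x-s_x^\mu+a$ and $kaD_x=\sigma\gamma\xi_x$. This gives the assertion for the Hebb rule.

Under the covariance rule, $\sum_l\eta_l=0$ shows that the contribution of $\mathbf s$ is

$$\eta_x\sum_{l\in S_\mu\setminus\{x\}}\eta_l=\eta_x\,\mathbf v\cdot\mathbf s-\frac{\kappa}{n-1}\eta_x^2.$$

Use $\eta_x^2=a(1-a)+(1-2a)\eta_x$, sum over $\nu\ne\mu$, and add the contribution $\kappa(1-a)\eta_x^\mu$ of pattern $\mu$. This gives the second assertion. ∎

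## APPENDIX B. JOINT DISTRIBUTION OF THE CROSSTALK

We use the following case of Theorem 1.1 of Zaitsev (1987). Let $\mathbf Z$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\delta_0$. Let $\mathbf g$ be centered normal with the same covariance. For every Borel set $A$ and every $\delta>0$,

$$\Pr(\mathbf Z\in A)\le\Pr(\mathbf g\in A^\delta)+c_d\exp\{-\delta/(c_d\delta_0)\}, \tag{B.1}$$

where $c_d$ depends only on $d$. The same holds with $\mathbf Z$ and $\mathbf g$ interchanged.

In Lemma 2, the conditioned patterns contribute $O(L^{-7/2})$ to $\mathbf Z$, by regularity, (A.1) and (6.1). The remaining patterns contribute independent, identically distributed centered vectors.

*Covariances.* Write $E_{22}=E\eta_1^2\eta_2^2$, $E_{211}=E\eta_1^2\eta_2\eta_3$, and so on. Exchangeability and $\sum_l\eta_l=0$ give $E_{r1}=-E\eta_1^{r+1}/(n-1)=O(a/n)$ for $r=1,2,3$. Together with $\eta_l^2=a(1-a)+(1-2a)\eta_l$, they also give

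$$E_{22}=a^2(1-a)^2+O(a^2/k),\qquad E_{211}=-\frac{E_{31}+E_{22}}{n-2}=O(a^2/n),$$

$$E_{1111}=-\frac{3E_{211}}{n-3},\qquad E_{111}=-\frac{2E_{21}}{n-2}.$$

Let $\mathbf v=\mathbf v^{\mu x}$ and $\mathbf v'=\mathbf v^{\mu'x'}$. Put $\psi=\eta_x\,\mathbf v\cdot\mathbf s$ and $\psi'=\eta_{x'}\mathbf v'\cdot\mathbf s$. Both vectors sum to zero, and $v_x=v'_{x'}=0$. Expansion yields

$$E\psi\psi'=\begin{cases}(E_{22}-E_{211})\,\mathbf v\cdot\mathbf v',&x=x',\\ (E_{22}-2E_{211}+E_{1111})\,v_{x'}v'_x+(E_{211}-E_{1111})\,\mathbf v\cdot\mathbf v',&x\ne x',\end{cases}$$

and $E\psi\eta_l=(E_{21}-E_{111})v_l$ for every $l$.

The components of $\mathbf v$ are bounded by 1, and $|\mathbf v|^2=k(1-a)+O(1)$. The second line above is therefore $O(a^2)$. If $x=x'$ and $\mu\ne\mu'$, then $\mathbf v\cdot\mathbf v'=\mathbf v\cdot\mathbf s^{\mu'}=O(L\sqrt k)$, by regularity and (A.1). After normalization, the covariance of the sum is

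$$(m/M)I+O(L/\sqrt k)+O(1/M)=(m/M)I+O(L^{-4}). \tag{B.2}$$

*Bounded summands.* If $m>n^{10}$, every summand already has norm $O(L^{-7/2})$, since $|\mathbf v\cdot\mathbf s|\le k$.

If $m\le n^{10}$, replace a summand by zero whenever its pattern is irregular with some conditioned pattern, and then recenter. A replacement occurs with negligible probability, and the resulting changes in mean and covariance are smaller than every power of $1/n$. By (A.1) and (6.1), the modified summands have norm $O(L^{-7/2})$.

Apply (B.1) with $\delta=L^{-2}$. The error is $O(\exp(-c_0L^{3/2}))$, which is negligible. Finally, the square root of (B.2) differs from $\sqrt{m/M}\,I$ by $O(L^{-2})$. The two corresponding normal vectors can thus be coupled within $O(L^{-5/4})$, unless a standard normal vector has norm above $L^{3/4}$. That event is negligible. The displacements total less than $1/L$ for large $n$, which proves Lemma 2. ∎

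## APPENDIX C. POISSON DISTRIBUTION OF THE WEIGHTS

We prove Lemma 5. The *trace* of a pattern is the set of pairs of $F$ that it contains. Call a trace *multiple* if it has two or more pairs. A given one-pair trace has probability $p(1-O(ka))$, and a nonempty trace has probability $|F|p(1-O(ka))$.

Here $m=n^{2+o(1)}$ and $\sum_\alpha y_\alpha=O(k^2)$. By the multinomial formula, the probability of obtaining the counts $(y_\alpha)$ with no multiple trace is

$$(1+o(1))\prod_\alpha\mathrm{Po}_\lambda(y_\alpha).$$

This estimate remains uniform if $O(k^2)$ patterns are omitted.

Put $R_0=\max(1,k/\lambda)=n^{o(1)}$. Decreasing one count by 1 multiplies the Poisson product by at most $R_0$. Sum over the number $r\ge1$ of patterns with multiple traces, over their positions, and over their traces. Relative to the Poisson product, these configurations contribute at most

$$(1+o(1))\sum_{r\ge1}\frac{(m\Xi)^r}{r!},\qquad \Xi=\sum_{F'\subseteq F,\ |F'|\ge2}\Pr(\text{trace}=F')\,R_0^{|F'|}.$$

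A pattern with a multiple trace contains $d\ge3$ of the neurons of $F$. Its trace has at most $4d$ pairs, because $F$ is a union of at most four stars. Hence

$$\Xi\le\sum_{d\ge3}\bigl((2k+2)aR_0^4\bigr)^d\le n^{-3+o(1)}.$$

Thus $m\Xi\to0$, and the lemma follows. ∎
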